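\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathbf{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\begin{document}
\title{\LARGE Size-Independent Convergence Rate of Average Consensus
on Lattices Through Asymmetric Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hao and Barooah showed that asymmetric weights keep the convergence rate
of consensus on a lattice bounded away from zero as the lattice grows.
Their protocol does not compute the average, and its rate is at most $1/D$
in dimension $D$. We remove both limitations. On every lattice of
dimension at least two, we construct fixed, nonnegative, nearest-neighbor
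weights that compute the \emph{exact average} with a rate (spectral gap) of
at least $2/5$. We also prove that no such weights have a rate above $2/3$.
The value $2/3$ is attained when one side of the lattice has length two,
and it is the limit of the optimal rate when the sides grow and the number
of nodes is even. The design extends to planar regions of arbitrary shape
that are built from $4\times4$ cells.
\end{abstract}

\section{Introduction}
In average consensus, every agent of a network repeatedly replaces its
state by a weighted mean of its own state and those of its neighbors. The
goal is for all states to approach the average of the initial values. This
iteration is a basic step in sensor fusion, load balancing and distributed
optimization.

This paper asks how large its convergence rate can be when the graph is
given and the weights do not change with time. For symmetric weights the
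question is well understood. The best weights solve a convex
program~\cite{XB}, and the best rate is controlled by the vertex expansion
of the graph~\cite{OZ}. On a $D$-dimensional lattice with $N$ nodes that
rate is $O(N^{-2/D})$. Hao and Barooah~\cite{HB} proved that a constant
drift along each axis gives a rate that does not vanish as $N$ grows. The
drift concentrates the consensus value on the agents near one corner, so,
as they point out, their design cannot be used for averaging.

Faster averaging has been obtained by changing the protocol, through lifted
Markov chains~\cite{DHN,LZD,JSS}, momentum~\cite{Ols}, or time-varying
weights~\cite{SGB,HSJ}. It has also been obtained by changing the graph.
Examples are de Bruijn graphs~\cite{DCZ} and directed cycles with added
long-range links~\cite{GH}. Mehta and Schulman~\cite{MS} constructed doubly
stochastic matrices whose nontrivial eigenvalues all vanish although their
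edge expansion is at most $1/\sqrt N$. Thus poor expansion alone does not
rule out a constant rate. To our knowledge, however, no size-independent
rate has been established for averaging on general lattices with one fixed
nonnegative nearest-neighbor matrix and one state per agent.

We show that such a rate is possible on every lattice other than a path.
Our weights are explicit, and their rate is at least $2/5$ for all sizes
and all dimensions $D\ge2$. We also prove that $2/3$ is an upper bound on
every bipartite graph with at least three nodes, and that our weights
approach this bound on large lattices with an even number of nodes. The
design is then carried over to planar regions with holes and bottlenecks.

Our starting point is a two-row lattice in which information travels in
opposite directions along the rows, as in the sampler of Diaconis, Holmes
and Neal~\cite{DHN}. The weights $i/(i+1)$ that we put on the rows are
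known from shuffling by lazy swaps~\cite{AH}. The collapse of the spectrum
that they cause is, in other coordinates, the phenomenon found by Ishiwata
and Muroya~\cite{IM} for successive over-relaxation on tridiagonal systems.
The main new step is to let the two rows turn corners while the spectrum
remains exactly computable. We compute it by the standard device of lumping
states~\cite{KS}.

Section~\ref{sec:stat} formulates the problem and recalls the earlier
results. Section~\ref{sec:lattice} treats lattices and
Section~\ref{sec:geo} treats more general graphs. Section~\ref{sec:conc}
lists the questions that remain open. The proofs are in the appendix.

\section{Problem statement}\label{sec:stat}
Let $\G$ be a connected undirected graph with $N$ nodes. We consider the
protocol
\begin{align}\label{eq:dyn}
x(k+1)=Wx(k),\qquad x(0)\in\mathbb{R}^N,
\end{align}
where $W$ is nonnegative, $W\one=\one$, and $W(i,j)=0$ whenever $i$ and $j$
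are distinct and not adjacent. List the eigenvalues of $W$ with
multiplicity as $1,\lambda_2,\dots,\lambda_N$. As in~\cite{HB}, the
\emph{convergence rate} is
\begin{align*}
R(W)=1-\rho(W),\qquad \rho(W)=\max_{2\le \ell\le N}|\lambda_\ell| .
\end{align*}
All states converge to $\bar x=\frac1N\sum_i x_i(0)$, for every $x(0)$, if
and only if $R(W)>0$ and $\one^TW=\one^T$.

\begin{definition}
A matrix $W$ as above is \emph{admissible} if it is doubly stochastic. The
\emph{optimal averaging rate} $R^*(\G)$ is the maximum of $R(W)$ over all
admissible $W$.
\end{definition}

The maximum exists because the admissible set is compact and $R$ is
continuous. The averaging requirement is essential to the problem. Without
it, rate $1$ is reached on any connected graph by copying the state of one
agent along a spanning tree.

The $N_1\times\dots\times N_D$ \emph{lattice} has node set
$\prod_d\{1,\dots,N_d\}$, and nodes at unit distance are adjacent. We always
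assume $N_d\ge2$. The next theorem collects the known results against which
we compare.

\begin{theorem}\label{thm:known}
(a) \cite[Lemmas 1 and 2, Theorem 2]{HB} Let each node of a lattice put
weights $\gamma_d$ and $\alpha_d$ on its neighbors in the positive and
negative directions of axis $d$, where $\alpha_d\ne\gamma_d$ are positive and
$\sum_d(\alpha_d+\gamma_d)\le1$. The eigenvalues of $W$ are the numbers
$1-\sum_d\theta_d$, where each $\theta_d$ is either $0$ or
\begin{align*}
\alpha_d+\gamma_d-2\sqrt{\alpha_d\gamma_d}\cos(\ell\pi/N_d)
\quad\text{for some }1\le\ell<N_d .
\end{align*}
The rate is at least a positive constant independent of $N$. The weight of
node $(i_1,\dots,i_D)$ in the consensus value is proportional to
$\prod_d(\gamma_d/\alpha_d)^{i_d}$.

(b) \cite{BDSX} On a path with $n$ nodes, the largest rate of a symmetric
admissible matrix is $1-\cos(\pi/n)$.
\end{theorem}

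The weights in (a) are not admissible, and their rate is at most
$\min_d(\alpha_d+\gamma_d)\le1/D$. Part (b) has two consequences. First, an
admissible matrix sends the same total weight across any cut in both
directions, so on a path it is symmetric. Hence $R^*=1-\cos(\pi/N)$ when
$D=1$. Second, let $W$ be symmetric and admissible on a lattice whose
longest side is $n$. Compress $W$ orthogonally to the vectors that depend
only on the coordinate along that side. The result is symmetric and
admissible on a path, and compression does not increase
$\rho(W)=\|W-\one\one^T/N\|_2$. Therefore
\begin{align}\label{eq:sym}
R(W)\le1-\cos(\pi/n)\qquad\text{for symmetric }W .
\end{align}
It remains to study $D\ge2$ with weights that are admissible but not
symmetric.

\section{Fast average consensus on D-dimensional lattices}
\label{sec:lattice}
We begin with lemmas that give the spectra of several doubly stochastic
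matrices, and then state what they imply for $R^*$.

\subsection{Asymmetric doubly stochastic weights in lattices}
Most of our matrices have an eigenvalue at or near $-1$, which self-weights
will remove. Suppose that $P$ is admissible, that $1$ is a simple
eigenvalue of $P$, and that its other eigenvalues lie in $[-1,\nu]$ with
$0\le\nu<1$. Then
\begin{align}\label{eq:shift}
W=\frac{(1-\nu)I+2P}{3-\nu}
\quad\text{is admissible and}\quad
R(W)\ge\frac{2(1-\nu)}{3-\nu},
\end{align}
because this affine map sends $-1$ and $\nu$ to $\mp(1+\nu)/(3-\nu)$.

Consider first the $2\times n$ lattice with rows $a_1,\dots,a_n$ and
$b_1,\dots,b_n$. Let $P(b_1,a_1)=P(a_n,b_n)=1$, and for $1\le i<n$ let
\begin{align}\label{eq:ladder}
P(a_i,a_{i+1})=P(b_{i+1},b_i)=\frac{i}{i+1},\qquad
P(a_i,b_i)=P(b_{i+1},a_{i+1})=\frac1{i+1}.
\end{align}
Here and below, entries that are not specified are zero.

\begin{lemma}\label{lem:ladder}
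The matrix~\eqref{eq:ladder} is admissible, and its characteristic
polynomial is $\lambda^{2n-2}(\lambda^2-1)$. Consequently $R^*\ge2/3$ on the
$2\times n$ lattice. On the $3\times n$ lattice, $R^*\ge1/2$.
\end{lemma}

To fill a wider lattice, the two rows have to turn. We describe straight
pieces and turns in a single notation.

\begin{definition}
A \emph{fan of order} $h\ge1$ in $\G$ consists of $2h$ distinct nodes: a
path $y_1,z_1,y_2,\dots,z_{h-1},y_h$ and a \emph{hub} $u$ adjacent to every
$y_j$. Its \emph{entry edge} is $\{u,y_1\}$ and its \emph{exit edge} is
$\{u,y_h\}$. A \emph{chain} is a sequence of disjoint fans $F_1,\dots,F_r$,
of orders $h_1=1,h_2,\dots,h_r$, in which the exit edge of $F_{s-1}$ is
joined to the entry edge of $F_s$ by two disjoint edges of $\G$, called
\emph{links}. We write $m_s=h_1+\dots+h_s$.
\end{definition}

A fan of order $1$ is an edge, which we call a \emph{domino}. In a lattice,
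a fan of order $2$ is a unit \emph{square} whose entry and exit edges meet
at the hub, so it turns the chain through a right angle.
Figure~\ref{fig:chain} shows two chains.

\begin{figure}[t]
\[
\begin{array}{ccccc}
8&8&9&10&11\\
8&\underline{8}&9&10&11\\
7&\underline{7}&6&5&5\\
7&7&6&\underline{5}&5\\
1&2&3&\underline{4}&4\\
1&2&3&4&4
\end{array}
\qquad\qquad\qquad
\begin{array}{ccccc}
8&8&7&6&6\\
8&\underline{8}&7&\underline{6}&6\\
8&8&v&5&5\\
1&2&3&\underline{4}&4\\
1&2&3&4&4
\end{array}
\]
\caption{Chains in the $6\times5$ and $5\times5$ lattices. Each node is
labeled with the index of its fan. Hubs of fans of order at least $2$ are
underlined. The node $v$ is the extra node of Lemma~\ref{lem:odd}.}
\label{fig:chain}
\end{figure}

We assign weights to a chain one fan at a time. After step $s$, the ends of
the exit edge of $F_s$ are named $a_s$ and $b_s$, with $P(a_s,b_s)=1$. At
step $1$, put $P(a_1,b_1)=P(b_1,a_1)=1$. At step $s\ge2$, write
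\begin{align*}
a=a_{s-1},\quad b=b_{s-1},\quad m=m_{s-1},\quad h=h_s,\quad
\beta=\frac1{m+h}=\frac1{m_s}.
\end{align*}
If the links are $\{a,u\}$ and $\{b,y_1\}$, the step is called
\emph{forward}. We then put $z_0=b$, lower $P(a,b)$ from $1$ to $h\beta$,
and set
\begin{equation}\label{eq:fan}
\begin{aligned}
P(a,u)&=m\beta, & P(u,y_h)&=1,\\
P(y_j,z_{j-1})&=(m+j-1)\beta, & P(y_j,u)&=\beta &&(1\le j\le h),\\
P(y_j,z_j)&=(h-j)\beta, & P(z_j,y_j)&=1 &&(1\le j<h).
\end{aligned}
\end{equation}
In this case $(a_s,b_s)=(u,y_h)$. If the links are $\{b,u\}$ and
$\{a,y_1\}$, we apply the same rule to $P^T$ with $a$ and $b$ interchanged,
and transpose the result. In that case $(a_s,b_s)=(y_h,u)$.

\begin{lemma}\label{lem:chain}
If a chain contains every node of $\G$, then the resulting matrix $P$ is
admissible and
\begin{align*}
\det(\lambda I-P)=(\lambda^2-1)\,Q(\lambda),\qquad
Q(\lambda)=\prod_{s=2}^r\prod_{i=0}^{h_s-1}
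\Big(\lambda^2-\frac{i}{m_s}\Big).
\end{align*}
\end{lemma}

Thus each added domino contributes only zero eigenvalues, and a square
contributes two zeros and $\pm1/\sqrt{m_s}$. The effects of different turns
do not accumulate. Since a chain has an even number of nodes, we need a
variant for odd $N$.

\begin{lemma}\label{lem:odd}
Suppose that a chain with $r\ge2$ and $m_{r-1}\ge h_r$ contains every node
of $\G$ except $v$. Suppose that $v$ is adjacent to the node $y_{h_r}$ of
$F_r$ and to the node of $F_{r-1}$ that is linked to the hub of $F_r$. Then
there is an admissible matrix for which $1$ is a simple eigenvalue and
every other eigenvalue is a root of $Q$ or lies in $(-1,1/2]$.
\end{lemma}

The last lemma limits what any design can achieve.

\begin{lemma}\label{lem:upper}
If $\G$ is bipartite and $N\ge3$, then $R^*(\G)\le2/3$. The inequality is
strict if the two color classes have different sizes.
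\end{lemma}

These lemmas lead to our main result.

\begin{theorem}\label{thm:main}
Let $\G$ be an $N_1\times\dots\times N_D$ lattice with $D\ge2$. Then
\begin{align}\label{eq:main}
\frac25\le R^*(\G)\le\frac23 .
\end{align}
Moreover:
\begin{enumerate}
\item[(a)] If some $N_d=2$, then $R^*(\G)=2/3$.
\item[(b)] If some $N_d$ is even and $M=N/N_d$, then
\begin{align}\label{eq:even}
R^*(\G)\ge\frac23-\frac{4}{9\sqrt M-3}.
\end{align}
In particular, among lattices with even $N$, $R^*(\G)\to2/3$ as
$\min_dN_d\to\infty$ or $D\to\infty$.
\item[(c)] If $N$ is odd, then $R^*(\G)<2/3$.
\end{enumerate}
\end{theorem}

The rate is an asymptotic quantity, and our matrices are far from normal.
We therefore also bound the transient; see~\cite{MS} for related estimates.

\begin{corollary}\label{cor:time}
Any admissible $W$ with $R(W)\ge2/5$ satisfies
\begin{align*}
\|x(k)-\bar x\one\|_\infty\le8^{N-2}(4/5)^k\,\|x(0)-\bar x\one\|_\infty .
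\end{align*}
Hence, on every lattice with $D\ge2$, our weights reduce the error by a
factor $\varepsilon\in(0,1)$ once $k\ge10N+5\ln(1/\varepsilon)$.
\end{corollary}

\begin{remark}
For $D\ge2$, Theorem~\ref{thm:main} improves on Theorem~\ref{thm:known}(a)
in three ways. The limit is the exact average, the rate does not decay with
$D$, and the rate is within a factor $5/3$ of the optimal averaging rate.
The bound $R=O(N^{-2/D})$ is stated in~\cite[Theorem 1]{HB} for all doubly
stochastic matrices, although it is applied there only to symmetric ones.
Theorem~\ref{thm:main} shows that it fails in that generality.

Our weights vary with position, and some are zero. If every edge must carry
positive weights, as in~\cite{HB}, one may use $(1-\delta)W+\delta W_0$,
where $W_0$ is admissible and positive on all edges. By continuity, the
loss of rate is arbitrarily small for a suitable $\delta>0$ depending on
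$\G$.
\end{remark}

\subsection{Comparison with earlier designs}
Table~\ref{tab} compares three designs on the $n\times n$ lattice. All
entries are evaluated from closed formulas. For the design of~\cite{HB} we
take $\gamma_d=3/8$ and $\alpha_d=1/8$, which gives
$R=\frac12-\frac{\sqrt3}4\cos(\pi/n)$.

\begin{table}[h]
\caption{Convergence rates on the $n\times n$ lattice}\label{tab}
\centering
\begin{tabular}{l|c|cccc}
 & Averages & $n=4$ & $n=16$ & $n=100$ & $n=900$\\ \hline
Symmetric, upper bound~\eqref{eq:sym} & yes
 & $0.293$ & $0.019$ & $4.9\times10^{-4}$ & $6.1\times10^{-6}$\\
Constant drift~\cite{HB} & no & $0.194$ & $0.075$ & $0.067$ & $0.067$\\
Chain design~\eqref{eq:even} & yes & $0.400$ & $0.545$ & $0.621$ & $0.652$
\end{tabular}
\end{table}

On the $D$-dimensional hypercube, the best symmetric rate is
$2/(D+1)$~\cite[Sec.~3.2.2]{BDPX}, whereas $R^*=2/3$ for all $D\ge2$. The
value $2/3$ is also the best symmetric rate on the complete bipartite graph
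$K_{n,n}$ with $n\ge2$~\cite[Sec.~3.1.2]{BDPX}.

A constant rate does not mean a constant number of iterations, since
information must still cross the network. On square lattices,
Corollary~\ref{cor:time} gives $O(N+\ln(1/\varepsilon))$ iterations,
whereas by~\eqref{eq:sym} symmetric weights need
$\Omega(N\ln(1/\varepsilon))$ in the worst case. For $D\ge3$ the corollary
guarantees a gain only at high accuracy.

\section{Fast average consensus in more general graphs}\label{sec:geo}
Adding edges cannot decrease $R^*$. The lower bounds of
Theorem~\ref{thm:main} therefore hold for every graph with such a lattice
as a spanning subgraph. This includes tori, cylinders, and the Cartesian
product of any two graphs that have Hamiltonian paths and at least two
nodes each.

Lemma~\ref{lem:chain} also applies to graphs that have no spanning lattice.
Let $S\subset\mathbb{Z}^2$ be finite and connected under nearest-neighbor
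adjacency. Replace each $\sigma\in S$ by the \emph{cell}
$4\sigma+\{1,2,3,4\}^2$, and let $\G_S$ be the unit-distance graph on the
union of the cells. This region may have any number of holes, branches and
narrow corridors.

\begin{theorem}\label{thm:geo}
For every such $S$, we have $2/5\le R^*(\G_S)\le2/3$. If some $\ell$
consecutive cells in a row have no cell directly beneath them, then
\begin{align*}
R^*(\G_S)\ge\frac23-\frac4{18\sqrt\ell-3}.
\end{align*}
\end{theorem}

Thus one long straight piece of boundary makes the design nearly optimal,
whatever the shape of the rest of the region.

\section{Conclusions and future work}\label{sec:conc}
Exact averaging is compatible with a convergence rate that depends on
neither size nor dimension, on all lattices except paths. The optimal rate
lies between $2/5$ and $2/3$, and it tends to $2/3$ as the sides grow when
the number of nodes is even.

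We have not determined whether $2/3$ is attained for every even $N$, or
whether it is the limit for odd $N$. It is also open which bounded-degree
graphs admit a size-independent averaging rate, and whether such a rate is
possible on lattices when all edge weights are bounded below.

\appendix
\begin{IEEEproof}[Proof of Lemma~\ref{lem:ladder}]
The matrix~\eqref{eq:ladder} is that of a chain of $n$ dominoes with
forward steps. Its admissibility and its characteristic polynomial follow
from Lemma~\ref{lem:chain}, which is proved independently below. Taking
$\nu=0$ in~\eqref{eq:shift} gives rate $2/3$.

On the $3\times n$ lattice, call the middle row $b_1,\dots,b_n$. Let $P'$
act as~\eqref{eq:ladder} on the top and middle rows and as the identity on
the bottom row. Let $P''$ be its mirror image. Then $W=(P'+P'')/2$ is
admissible and commutes with the reflection that exchanges the outer rows.
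On vectors that are odd under this reflection, $W$ is triangular with
diagonal $1/2$. On even vectors, its characteristic polynomial is
$2^{-n}\det(\Lambda-P)$, where $\Lambda$ is diagonal with entry
$2\lambda-1$ at each $a_i$ and $\lambda$ at each $b_i$.

Consider a diagonal $\Lambda$ with arbitrary entries $\xi$ at each $a_i$
and $\eta$ at each $b_i$. Every simple directed cycle of $P$ has the form
$a_i\to\dots\to a_j\to b_j\to\dots\to b_i\to a_i$, so it has equally many
nodes in the two rows. Expanding the determinant over permutations shows
that $\det(\Lambda-P)$ is a polynomial in $\xi\eta$. The case $\xi=\eta$
identifies it as $(\xi\eta)^{n-1}(\xi\eta-1)$. With
$\xi\eta=\lambda(2\lambda-1)$, the root $1$ is simple and the other roots
are $0$ and $\pm1/2$. Hence $R(W)=1/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:chain}]
\emph{Admissibility.} Only edges of the fans and links receive weight. In a
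forward step, row $a$ and column $b$ each lose $m\beta$ and regain it. Row
$y_j$ sums to $(1+(m+j-1)+(h-j))\beta=1$. For $1\le j<h$, column $z_j$ sums
to $(h-j)\beta+(m+j)\beta=1$. Column $u$ sums to $m\beta+h\beta=1$. Each
remaining new row or column has a single nonzero entry, equal to $1$. Steps
of the other type follow by transposition.

Let $V_s=F_1\cup\dots\cup F_s$, and call $(i,j)$ an arc if $P(i,j)>0$. The
construction has the following property.
\begin{itemize}
\item[$(*)$] In the final matrix, every arc leaving $V_s$ starts at $a_s$,
and every arc entering $V_s$ ends at $b_s$. The only entry within
$V_s\times V_s$ that changes after step $s$ is $P(a_s,b_s)$.
\end{itemize}

\emph{Lumping.} A \emph{network} is a nonnegative square matrix $\Phi$
whose $i$-th row and $i$-th column have the same sum $\mu_i>0$, called the
mass of $i$. Its transition matrix is $T=\diag(\mu)^{-1}\Phi$. Its
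polynomial is
\begin{align*}
\chi_\Phi(\lambda)=\det(\lambda I-T)
=\frac{\det(\lambda\diag(\mu)-\Phi)}{\prod_i\mu_i},
\end{align*}
so $\chi_{\Phi^T}=\chi_\Phi$. To \emph{merge} a class of nodes is to add
their rows and add their columns. Suppose that the nodes are partitioned so
that, for every class $C$, the sum $\sum_{j\in C}T(i,j)$ depends only on
the class of $i$. We call such a partition \emph{lumpable}. The space $U$
of vectors that are constant on classes is then invariant under $T$, and
$T$ acts on $U$ as the transition matrix of the merged network. Hence
$\chi_\Phi$ is the polynomial of the merged network times the
characteristic polynomial of the map induced by $T$ on the quotient by $U$.

The fans and links form a bipartite graph, in which $F_s$ has $h_s$ nodes
of each color. Regard the final matrix $P$ as a network with unit masses.
Let $\Phi_s$ be obtained from it by merging each of the two color classes
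of $V_s$ into one node of mass $m_s$. These two nodes have no self-loops.
We have $\Phi_1=P$ and $\chi_{\Phi_r}=\lambda^2-1$. It therefore suffices to
prove that, for $2\le s\le r$,
\begin{align}\label{eq:step}
\chi_{\Phi_{s-1}}=\chi_{\Phi_s}\prod_{i=0}^{h-1}(\lambda^2-i\beta),
\end{align}
where $m,h,\beta$ refer to step $s$. By transposing both networks if
necessary, we may assume that this step is forward.

\emph{First merge.} In $\Phi_{s-1}$, write $y_0$ for the merged node that
contains $a$, and $z_0$ for the one that contains $b$. Both have mass $m$.
By $(*)$ and~\eqref{eq:fan},
\begin{align*}
T(z_0,y_0)=1,\qquad T(y_0,u)=\beta,\qquad T(y_0,z_0)=1-\beta,
\end{align*}
and the rows of $y_j$ and $z_j$ with $j\ge1$ are as in~\eqref{eq:fan}. Put
$Y=\{y_0,\dots,y_h\}$ and $Z=\{z_0,\dots,z_{h-1}\}$. Each node of $Y$ gives
weight $\beta$ to $u$ and $1-\beta$ to $Z$. Each node of $Z$ gives weight
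$1$ to $Y$. So the partition into $Y$, $Z$ and singletons is lumpable.

For a vector $f$, the differences
\begin{align*}
e_j=f(y_j)-f(y_{j-1})\quad(1\le j\le h),\qquad
d_j=f(z_j)-f(z_{j-1})\quad(1\le j<h)
\end{align*}
are coordinates on the quotient by $U$. Set $d_0=d_h=0$. Subtracting
consecutive rows of $T$ shows that the coordinates of $Tf$ are
\begin{align}\label{eq:diff}
d_j'=e_j,\qquad e_j'=(h-j)\beta\,d_j+(m+j-2)\beta\,d_{j-1}.
\end{align}
In the order $(e_1,d_1),\dots,(e_{h-1},d_{h-1}),e_h$, this map is block
lower triangular. The $j$-th pair contributes the factor
$\lambda^2-(h-j)\beta$, and $e_h$ contributes $\lambda$. Merging $Y$ and
merging $Z$ thus divides the polynomial by
$\lambda\prod_{i=1}^{h-1}(\lambda^2-i\beta)$.

\emph{Second merge.} By $(*)$, arcs from outside $V_s$ enter it only at
$b_s=y_h$. So in the network just obtained, every arc into $Z$ or into $u$
comes from $Y$. In the transposed network, $Z$ and $u$ therefore have
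identical transition rows. The partition into $\{Z,u\}$ and singletons is
lumpable there, and the induced map on the one-dimensional quotient is
zero. Merging $Z$ with $u$ thus divides the polynomial by $\lambda$. The
result is $\Phi_s$, which proves~\eqref{eq:step}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:odd}]
Interchanging $a_1$ and $b_1$ transposes $P$ and changes the type of every
step. We may therefore assume that step $r$ is forward. In the notation of
that step, $v$ is adjacent to $a$ and $y_h$, and $m\beta\ge1/2$. Modify $P$
by setting
\begin{gather*}
P(a,u)=m\beta-\tfrac12,\\
P(a,v)=P(u,u)=P(v,v)=P(u,y_h)=P(v,y_h)=\tfrac12 .
\end{gather*}
The new matrix is admissible on $\G$. Property $(*)$ still holds for $s<r$,
and hence so does~\eqref{eq:step}.

In $\Phi_{r-1}$, take the classes $Z$ and $Y$ of the preceding proof,
together with $X=\{u,v\}$. This partition is lumpable. In the order
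$Z,Y,X$, the merged transition matrix is
\begin{align*}
\begin{bmatrix}0&1&0\\ 1-\beta&0&\beta\\ 0&1/2&1/2\end{bmatrix},
\end{align*}
with characteristic polynomial $(\lambda-1)g(\lambda)$, where
$g(\lambda)=\lambda^2+\lambda/2-(1-\beta)/2$. The quotient has one more
coordinate than before, namely $\delta=f(u)-f(v)$, and $\delta'=\delta/2$.
The only change in~\eqref{eq:diff} is that $e_1'$ gains the term
$\delta/(2m)$. With $\delta$ listed first, the map is still block
triangular. The characteristic polynomial of the modified matrix is
therefore
\begin{align*}
(\lambda-1)\big(\lambda-\tfrac12\big)\,g(\lambda)\,Q(\lambda)/\lambda .
\end{align*}
Since $g(-1)=g(1/2)=\beta/2>0$ and $g(0)<0$, both roots of $g$ lie in
$(-1,1/2)$. Finally $Q(1)\ne0$, so $1$ is simple.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:upper}]
Let $W$ be admissible, and write $\rho=\rho(W)$ and
$\tau=\operatorname{tr}W$. A reducible doubly stochastic matrix is, after a
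permutation of the nodes, a direct sum, and so has rate $0$. We may thus
assume that $W$ is irreducible. Write $W=\Delta+K$, where $\Delta$ is the
diagonal part. The Perron--Frobenius theorem, applied to $K-\Delta+I$, gives
a positive vector $f$ and a real number $\kappa$ with
$(K-\Delta)f=\kappa f$.

Let $\Sigma$ be diagonal with entries $1$ on one color class and $-1$ on the
other. Then $\Sigma W\Sigma=\Delta-K$, so $W\Sigma f=-\kappa\Sigma f$. The
vector $\Sigma f$ is not constant. Hence $-\kappa$ is one of
$\lambda_2,\dots,\lambda_N$, and
\begin{align}\label{eq:trace}
\kappa\le\rho,\qquad \tau\le1-\kappa+(N-2)\rho .
\end{align}
Next divide the $i$-th equation of $(K-\Delta)f=\kappa f$ by $f_i$ and sum
over $i$. Using $t\ge1+\ln t$, we get
\begin{align}\label{eq:log}
N\kappa+\tau=\sum_{i,j}K(i,j)\frac{f_j}{f_i}
\ge\sum_{i,j}K(i,j)(1+\ln f_j-\ln f_i)=N-\tau .
\end{align}
The logarithms cancel because each row sum of $K$ equals the corresponding
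column sum. (This is a tangent-line form of Cohen's convexity
theorem~\cite{Coh}.) Combining~\eqref{eq:trace} and~\eqref{eq:log} gives
$(N-2)\kappa\ge(N-2)(1-2\rho)$. Thus $\rho\ge\kappa\ge1-2\rho$, so
$\rho\ge1/3$.

If $\rho=1/3$, then $\kappa=1/3$ and equality holds in~\eqref{eq:log}. Then
$f_i=f_j$ whenever $K(i,j)>0$, so $f$ is constant by irreducibility. The
eigenvector equation becomes $1-2W(i,i)=1/3$, so all row and column sums of
$K$ equal $2/3$. The total weight from one color class to the other is then
$2/3$ times the size of either class, and the two sizes are equal. Since the
maximum defining $R^*$ is attained, the second assertion follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Lattices are bipartite, so Lemma~\ref{lem:upper} gives the upper bound and
(c). Every lattice has a Hamiltonian path, obtained inductively by
traversing its layers in alternating directions. Applying this to the
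coordinates other than $d$ shows that $\G$ has a spanning
$N_d\times(N/N_d)$ lattice. It therefore suffices to construct weights on
two-dimensional lattices. Part (a) now follows from
Lemma~\ref{lem:ladder}.

A \emph{strip} of length $L$ is a rectangle of $2\times L$ nodes. A stack of
parallel strips of length $L\ge4$ is covered by a chain that runs through
them in alternating directions. The first strip consists of $L-2$ dominoes
and a square. Each later strip consists of a square, $L-4$ dominoes and a
square. The square that ends one strip is linked to the adjacent square that
begins the next. The final square may be given an exit edge facing away from
the stack, or be replaced by two dominoes if the chain stops there. The
first square of this chain has $m_s=L$.

\emph{Even $N$.} Let $N_d$ be even and $M=N/N_d$. If $M$ is $2$ or $3$,
Lemma~\ref{lem:ladder} gives $R^*\ge1/2$, which exceeds both $2/5$ and the
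right side of~\eqref{eq:even}. If $M\ge4$, cover the $N_d\times M$ lattice
by a stack of $N_d/2$ strips of length $M$. Every square has $m_s\ge M$. By
Lemma~\ref{lem:chain}, we may take $\nu=1/\sqrt M$ in~\eqref{eq:shift},
which gives
\begin{align*}
R^*\ge\frac{2(\sqrt M-1)}{3\sqrt M-1}
=\frac23-\frac4{9\sqrt M-3}\ge\frac25 .
\end{align*}
The limits in (b) follow because $M\ge\min_dN_d$ and $M\ge2^{D-1}$.

\emph{Odd $N$.} The spanning lattice has $p$ rows and $q$ columns, with
$p,q\ge3$ odd. If either equals $3$, Lemma~\ref{lem:ladder} applies.
Otherwise $p,q\ge5$, and we build a chain in four stages.
Figure~\ref{fig:chain} shows the case $p=q=5$.
\begin{enumerate}
\item Cover the first $q-5$ columns by a stack of vertical strips of length
$p$. The last square faces the remaining five columns at their top or
bottom. By reflection, assume that it is the bottom. This stage is empty if
$q=5$.
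\item Cover the lowest $p-3$ rows of these five columns by a stack of
horizontal strips of length $5$, starting at the bottom left. A rectangle
of three rows and five columns remains. The last square faces its two
leftmost or its two rightmost columns.
\item Cover those two columns by a horizontal domino and then a square,
whose exit edge faces the remaining $3\times3$ block.
\item Choose coordinates in this block so that the square faces the nodes
$(1,1)$ and $(1,2)$. Use these two nodes as a domino. End with the fan of
order $3$ that has hub $(2,2)$ and path $(2,1),(3,1),(3,2),(3,3),(2,3)$.
\end{enumerate}
The only uncovered node is $v=(1,3)$. It is adjacent to $y_3=(2,3)$ and to
$(1,2)$, which is linked to the hub. Also $m_r=(N-1)/2\ge12$, so
$m_{r-1}\ge9$ and Lemma~\ref{lem:odd} applies. Every square has $m_s\ge5$.
The roots of $Q$ are thus real, with modulus at most
$\max\{1/\sqrt5,\sqrt{2/12}\}<1/2$. Taking $\nu=1/2$ in~\eqref{eq:shift}
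gives $R^*\ge2/5$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:time}]
The error $x(k)-\bar x\one$ lies in the invariant subspace $\one^\perp$, on
which the eigenvalues of $W$ are $\lambda_2,\dots,\lambda_N$. They have
modulus at most $3/5$. Newton interpolation of $t^k$ at these points,
together with the Cayley--Hamilton theorem, gives on that subspace
\begin{align*}
W^k=\sum_{j=0}^{\min(k,N-2)}c_j\prod_{i=2}^{j+1}(W-\lambda_iI).
\end{align*}
Here the divided difference $c_j$ is the sum of the $\binom kj$ monomials of
degree $k-j$ in $\lambda_2,\dots,\lambda_{j+2}$. Since
$\|W-\lambda_iI\|_\infty\le8/5$, the norm of $W^k$ on the subspace is at most
\begin{align*}
\sum_{j=0}^{\min(k,N-2)}\binom kj\Big(\frac35\Big)^{k-j}\Big(\frac85\Big)^j
\le8^{N-2}\Big(\frac35+\frac15\Big)^k .
\end{align*}
The last assertion follows from $\ln8/\ln(5/4)<10$ and $1/\ln(5/4)<5$.
\end{IEEEproof}

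\begin{IEEEproof}[Proof of Theorem~\ref{thm:geo}]
The upper bound follows from Lemma~\ref{lem:upper}. A lowest cell satisfies
the hypothesis with $\ell=1$, for which the displayed bound equals $2/5$. So
it suffices to prove that bound.

Split each cell into four $2\times2$ \emph{blocks}, and join them in a
$4$-cycle. Choose a spanning tree of $S$ that contains the path formed by
the $\ell$ given cells. For each tree edge, delete the two cycle edges that
run along the common side of its two cells, and insert the two edges between
blocks that cross this side. Each side is used at most once, and each
operation joins two different cycles into one. The result is the familiar
tour around a spanning tree, a single cycle through all blocks. No cell lies
directly beneath the given cells, so their $2\ell$ bottom blocks are
consecutive on this cycle. Open the cycle into a path that begins with these
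blocks.

Where the path turns, use the block as a square whose entry edge faces the
previous block and whose exit edge faces the next. Split every other block,
including the first and the last, into two dominoes perpendicular to the
path. This gives a chain containing every node of $\G_S$. The first
$2\ell-1$ blocks contain no square, so every square has $m_s\ge4\ell$.
Lemma~\ref{lem:chain} and~\eqref{eq:shift}, with $\nu=1/(2\sqrt\ell)$, give
\begin{align*}
R^*(\G_S)\ge\frac{2(2\sqrt\ell-1)}{6\sqrt\ell-1}
=\frac23-\frac4{18\sqrt\ell-3}.
\end{align*}
\end{IEEEproof}

\end{document}
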